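# The Sample-Size Price of the Oracle Weight in Combining Experimental and Historical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that combine an experiment with historical controls fall short of the oracle weight when the reward shift is hard to detect. We ask how much control data is needed to match the oracle mean squared error (MSE) at *every* shift, up to a fraction $\delta$ of the variance that pooling saves. In the Gaussian model we find the answer with sharp constants. In multiples of the oracle's sample size, it is $16/(27\delta)$ for sample-split weighted estimators and $(\kappa/\delta)^{1/3}$, with $\kappa\approx0.674$, for the best fixed-sample estimator. It falls to $\frac12\log^2(1/\delta)$ if the sample size is drawn at random in advance, and to $2\log(1/\delta)$ with adaptive stopping. An optimal rule screens once and then samples for as long as the estimated shift stays moderate. With no increase in expected sample size, adaptive stopping divides the classical logarithmic price of adaptation by four. The stopping rule's guarantee extends to doubly robust policy evaluation with bounded rewards.

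## 1. Introduction

**Motivation.** Li et al. (2024) estimate a treatment effect by a weighted average of an experimental-data-only (EDO) estimator and an estimator that uses historical controls. Their benchmark is an oracle that chooses the weight knowing the reward shift. In their theory, the statistician receives the oracle's sample and a second sample of equal size from which to learn the weight. This yields the oracle property for sufficiently large shifts. We ask:

> How large must the second sample be for the oracle MSE to be attained in all regimes at once?

Only control rewards are needed to learn the shift, and these are often the easier data to add.

**Example 1: A/B testing.** After an experiment, a platform returns to its control policy. While the environment stays stable, every further day is informative about the shift. The cost is the delay.

**Example 2: Hybrid-control trials.** Historical patients replace part of a control arm, and more controls can be recruited if the two groups appear to disagree.

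**Challenge.** To match the oracle at zero shift, a procedure must almost never make a sizeable bias correction. Yet it must also match the oracle at shifts far too small to detect. Li et al. (2024, Appendix B) consider a hybrid procedure that switches estimators at shifts of $1$ and $\sqrt{\log n}$ standard errors. It requires the regime to be known, and they leave the unknown case open.

**Contributions.** Our contributions are as follows.

**Methodologically,** we turn the hybrid classification into a stopping rule. The resulting estimator corrects the bias with a probability that tracks the oracle weight, so the weight never has to be estimated accurately.

**Theoretically,** we prove matching upper and lower bounds for the entries of Table 1. The same rule also minimizes the expected sample size at zero shift and at every polynomially small shift.

**Table 1.** First-order optimal values as $\delta\to0$, with $L=\log(1/\delta)$.

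| Class of procedures | Expected sample size for excess MSE $\delta$ at all shifts | Worst-case MSE ratio at the oracle's own sample size |
|---|---|---|
| Sample-split weights | $16/(27\delta)$ | not studied |
| Fixed size | $(\kappa/\delta)^{1/3}$ | $2L$ (known) |
| Randomized size | $L^2/2$ | $L$ |
| Adaptive stopping | $2L$ | $L/2$ |

In the last column, $\delta$ is the variance of the pooled estimator divided by the variance that pooling saves.

## 2. Related Work

**Combining unbiased and possibly biased estimators.** The closest work falls into three groups.

1. The first proposes data-driven weights or thresholds (Cheng & Cai, 2021; Chen et al., 2021; Oberst et al., 2022; Li et al., 2024).
2. The second studies the limits of adaptation for a given sample. Magnus (2002) considers regret against the oracle weight, and Armstrong et al. (2023) compute optimally adaptive estimators. The price $2L$ goes back to Bickel (1983), Donoho & Johnstone (1994) and Tsybakov (1998).
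3. The third uses Bayesian rules to adapt the control arm to the agreement between the sources (Hobbs et al., 2013; Schmidli et al., 2014).

*Remark 1.* To our knowledge, neither the sample size needed for a uniform oracle property nor the effect of stopping on the constant $2$ has been determined. For ordinary minimax estimation of a normal mean, stopping brings no gain (Wolfowitz, 1950). Measuring a shortfall in extra observations follows Hodges & Lehmann (1970).

**Random sample sizes.** Our constructions borrow from tests of power one (Robbins, 1970), heavy-tailed random truncation (Rhee & Glynn, 2015), and the simulation of unknown probabilities by reverse martingales (Łatuszyński et al., 2011). The critical role of the boundary $\sqrt t$ for Brownian motion is due to Breiman (1967) and Shepp (1967).

**Lower-bound tools.** Our Lemma 1 is a constrained risk inequality in the spirit of Brown & Low (1996). Lemma 3 uses the verification method of optimal stopping, as in Peskir (1998). A dyadic relative of that lemma, without the sharp constant, appears in arXiv:2612.50848.

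## 3. Estimators in the Gaussian Setting

**Summary.** We reduce the problem to estimating a standardized shift, define the cost of matching the oracle, and present the proposed estimator.

**The oracle.** Let $\hat\tau_e$ be the EDO estimator, which is unbiased for the effect $\tau$, and let $\hat\tau_h$ be the historical-data-based estimator. Put $\hat b=\hat\tau_h-\hat\tau_e$, with mean $b$ and standard deviation $\sigma_b$.

We condition on the historical data throughout, so $b$ includes their sampling error. This can only strengthen the oracle, since an expected minimum is at most the minimum of the expectations. Define
$$\theta=b/\sigma_b,\qquad \beta=-\mathrm{Cov}(\hat\tau_e,\hat b)/\sigma_b^2,\qquad \gamma=\beta\sigma_b,$$
and suppose $\gamma\neq0$. The pooled estimator $\hat\tau_0=\hat\tau_e+\beta\hat b$ is uncorrelated with $\hat b$. It has bias $\gamma\theta$ and variance $v=\mathrm{Var}(\hat\tau_e)-\gamma^2$.

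Every estimator $w\hat\tau_e+(1-w)\hat\tau_h$ can be written as $\hat\tau_0-\gamma\lambda\hat b/\sigma_b$ for some $\lambda$. Its MSE is
$$v+\gamma^2\big\{\lambda^*+(1+\theta^2)(\lambda-\lambda^*)^2\big\},\qquad \lambda^*=\lambda^*(\theta)=\frac{\theta^2}{1+\theta^2}.\tag{1}$$
The oracle MSE is therefore $v+\gamma^2\lambda^*(\theta)$.

**Data.** In the Gaussian model, $v$ and $\gamma$ are known. We observe $\hat\tau_0\sim N(\tau+\gamma\theta,v)$ and, independently, the process
$$S_t=\theta t+W_t,$$
where $W$ is a standard Brownian motion. Time is sample size in multiples of the oracle's, so $S_1=\hat b/\sigma_b$. Write $X_t=S_t/t$ for the running estimate and $Z_t=S_t/\sqrt t$ for its $z$-statistic. Apart from continuous time, this model is exact for Gaussian rewards without contexts when only the control arm is extended.

A *procedure* is an almost surely finite, possibly randomized stopping time $N$, together with an estimate $D$ of $\theta$ computed at time $N$. It reports $\hat\tau_0-\gamma D$, whose MSE is $v+\gamma^2r(\theta)$ with $r(\theta)=\mathbb E_\theta(D-\theta)^2$.

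**Objective.** We seek the cheapest procedure that matches the oracle everywhere.

**Definition 1 ($\delta$-oracle procedure).** A procedure is $\delta$-oracle if $r(\theta)\le\lambda^*(\theta)+\delta$ for every $\theta\in\mathbb R$. Its *cost* is $\sup_\theta\mathbb E_\theta N$.

We consider the infimum of the cost over four classes of $\delta$-oracle procedures:

- $K_{\rm wt}(\delta)$: $D=\hat\lambda X'$, where $\hat\lambda$ is computed at an arbitrary stopping time and $X'\sim N(\theta,1)$ is an independent sample. This class contains the sample-split pessimistic and non-pessimistic estimators of Li et al. (2024).
- $K_{\rm fix}(\delta)$: $N$ is deterministic.
- $K_{\rm ran}(\delta)$: $N$ is drawn independently of the data.
- $K_{\rm ada}(\delta)$: there is no restriction.

*Remark 2.* Letting the stopping rule and the final estimate $\hat\tau$ depend arbitrarily on $\hat\tau_0$ does not help. Give $\mu=\tau+\gamma\theta$ the prior $N(0,V)$. Then $\hat\tau_0$ is an independent randomizer whose law is free of $\theta$. With $D=(\mathbb E[\mu\mid\hat\tau_0]-\hat\tau)/\gamma$, the MSE averaged over $\mu$ is $Vv/(V+v)+\gamma^2r(\theta)$. Letting $V\to\infty$ extends our lower bounds to all such estimators, with risks and costs taken in the worst case over $\tau$.

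**The proposed estimator.** Fix $\eta\in(0,1/4]$ and put
$$A=1+\eta,\qquad t_0=\sqrt L,\qquad t_1=\delta^{-1/2}L^2,\qquad \ell(t)=AL-2\log t.$$
Let $Q_t=X_t^2-1/t$, which is unbiased for $\theta^2$.

**Definition 2 (Stopped hybrid estimator).**

1. *Screen.* Sample until $t_0$ and draw an independent $U\sim\mathrm{Unif}(0,1)$. If $U>AQ_{t_0}$, set $\rho=t_0$ and pool.
2. *Monitor.* Otherwise, let $\rho$ be the first time $t\ge t_0$ at which
$$1<|Z_t|<\sqrt{2\ell(t)}$$
fails, truncated at $t_1$. Correct if $|Z_\rho|\ge\sqrt{2\ell(\rho)}$, and pool otherwise.
3. *Estimate.* To pool, set $N=\rho$ and $D=0$. To correct, set $N=A\rho$ and $D=(S_{A\rho}-S_\rho)/(\eta\rho)$.

Let $\mathcal C$ be the event that the rule corrects. By the strong Markov property,
$$r(\theta)=\theta^2\,\mathbb P_\theta(\mathcal C^c)+\mathbb E_\theta[(\eta\rho)^{-1};\mathcal C].\tag{2}$$
Since $\theta^2(1-\lambda^*)=\lambda^*$, it is enough to correct accurately with probability slightly above $\lambda^*$. The rule achieves this because $Q_t$ is a reverse martingale that vanishes exactly on the boundary $|Z_t|=1$.

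## 4. Extension to Doubly Robust Policy Evaluation

We next drop normality and known variances.

**Assumption 1 (Boundedness).** Given the historical data, $(\hat\tau_e,\hat b)$ is the average of $n$ i.i.d. pairs $(\psi_i,\xi_i)$ with $\mathbb E\psi_i=\tau$. For some constant $\Gamma$, we have $|\psi_i|,|\xi_i|\le\Gamma$ and $\sigma^2=\mathrm{Var}(\xi_i)\ge1/\Gamma$.

The doubly robust estimators of Li et al. (2024) have this form when the rewards and the fixed nuisance functions are bounded. A unit is an individual in the non-dynamic setting and a day in sequential decision making.

The estimator uses independent auxiliary data as follows.

1. Two pilot samples of $n$ units give, respectively, moment estimates $\hat\beta$ and $\hat\sigma$. Sample variances are truncated below at $1/\Gamma$.
2. On a fresh stream of copies of $\xi_i$, run steps 1 and 2 of Definition 2 with $\delta=n^{-1/2}$. Replace $X_t$ by $\hat X_t=\sqrt n\,\bar\xi_{\lfloor nt\rfloor}/\hat\sigma$, where $\bar\xi_k$ is the mean of the first $k$ copies.
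3. Let $\tilde b=0$ if the rule pools. Otherwise let $\tilde b$ be the mean of $\lceil\eta n\rho\rceil$ further copies. Report $\hat\tau=\hat\tau_e+\hat\beta(\hat b-\tilde b)$.

The monitoring thresholds are now $1$ and $\sqrt{A\log n-4\log t}$. At the start of monitoring, these are essentially the boundaries that Li et al. use for their moderate regime.

## 5. Theoretical Properties

**Summary.** Theorem 1 answers the question of the introduction. Theorem 2 shows that the proposed estimator is also optimal shift by shift. Theorem 3 allows no extra data, and Theorem 4 treats the setting of Section 4. Proofs are in the appendices.

### 5.1 The Price of the Oracle Property

Let $\kappa=\frac14\max_{x>0}x^3/\sinh x\approx0.674$.

**Theorem 1 (Sample size for a uniform oracle property).** As $\delta\to0$,
$$K_{\rm wt}(\delta)\sim\frac{16}{27\delta},\qquad K_{\rm fix}(\delta)\sim\Big(\frac\kappa\delta\Big)^{1/3},\qquad K_{\rm ran}(\delta)\sim\frac{L^2}2,\qquad K_{\rm ada}(\delta)\sim2L.$$
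The last value is attained by the stopped hybrid estimator when $\eta\to0$ slowly enough.

Thus no level of pessimism and no stopping rule improves the order $1/\delta$ for sample-split weights. Outside that class, a sample size drawn before seeing any data already replaces a polynomial cost by a polylogarithmic one.

Let $\phi$ be the standard normal density, and put
$$\Psi(a)=2\phi(1)\min(a,\tfrac12)+2(1-2a)_+,\qquad a\in[0,\infty].$$

**Theorem 2 (Optimality at small shifts).** Fix $a\in(0,\infty]$ and let $\theta^2=\delta^a$, where $a=\infty$ means $\theta=0$. Every family of $\delta$-oracle procedures satisfies
$$\tfrac12(\mathbb E_\theta N+\mathbb E_{-\theta}N)\ge\{\Psi(a)-o(1)\}L.$$
The stopped hybrid estimator of Theorem 1 attains this bound for all $a$ simultaneously. In particular, the least expected sample size at zero shift is $(1+o(1))L/\sqrt{2\pi e}$.

### 5.2 Adaptation Without Extra Data

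Here we set $\delta=v/\gamma^2$. This is small when the control arm accounts for most of the EDO variance. The worst-case ratio of a procedure's MSE to the oracle MSE is
$$\mathcal R=\sup_\theta\frac{\delta+r(\theta)}{\delta+\lambda^*(\theta)}.$$

**Theorem 3 (Price of adaptation at equal cost).** Among procedures of cost at most $1$, the infimum of $\mathcal R$ as $\delta\to0$ is asymptotic to $2L$ for fixed size, $L$ for randomized size, and $L/2$ for adaptive stopping.

The first value is the classical one. The other two show that it can be beaten without raising the expected sample size at any shift.

### 5.3 Doubly Robust Estimators

**Theorem 4 (Oracle inequality in all regimes).** Under Assumption 1, for $n\ge n_0(\eta,\Gamma)$ and every value of the shift, the estimator of Section 4 satisfies
$$\mathrm{MSE}(\hat\tau)\le\min_{w\in\mathbb R}\mathrm{MSE}\big(w\hat\tau_e+(1-w)\hat\tau_h\big)+C_\Gamma\,n^{-3/2}.$$
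The expected number of units used is at most $\{1+O(\eta)\}n\log n$. When $b=0$, it is at most $\{\phi(1)/2+O(\eta)\}n\log n$.

Theorems 1 and 2 of Li et al. (2024) bound the excess MSE by a remainder of order $n^{-3/2}$ plus terms due to estimating the shift. Theorem 4 removes those terms, at the price of a logarithmic factor in the expected auxiliary sample size.

*Remark 3 (Scope).* The lower bounds concern the Gaussian model, in which extra data inform only the shift. The results are asymptotic, and we make no numerical claims for small samples. Costs are expectations: by Theorem 1, a $\delta$-oracle procedure cannot have a deterministic cap below $(1-o(1))(\kappa/\delta)^{1/3}$.

## References

- Armstrong, T. B., Kline, P., and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.
- Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*.
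- Breiman, L. (1967). First exit times from a square root boundary. *Proc. Fifth Berkeley Symposium*.
- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Chen, S., Zhang, B., and Ye, T. (2021). Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522.
- Cheng, D. and Cai, T. (2021). Adaptive combination of randomized and observational data. arXiv:2111.15012.
- Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- Hobbs, B. P., Carlin, B. P., and Sargent, D. J. (2013). Adaptive adjustment of the randomization ratio using historical control data. *Clinical Trials* 10.
- Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41.
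- Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* 38.
- Li, T., Shi, C., Wen, Q., Sui, Y., Qin, Y., Lai, C., and Zhu, H. (2024). Combining experimental and historical data for policy evaluation. *ICML*. arXiv:2406.00317.
- Magnus, J. R. (2002). Estimation of the mean of a univariate normal distribution with known variance. *Econometrics Journal* 5.
- Oberst, M., D'Amour, A., Chen, M., Wang, Y., Sontag, D., and Yadlowsky, S. (2022). Understanding the risks and rewards of combining unbiased and possibly biased estimators. arXiv:2205.10467.
- Peskir, G. (1998). Optimal stopping inequalities for the integral of Brownian paths. *J. Math. Anal. Appl.* 222.
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.
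- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.
- Sakhanenko, A. I. (1985). Estimates in an invariance principle. *Trudy Inst. Mat. (Novosibirsk)* 5.
- Schmidli, H. et al. (2014). Robust meta-analytic-predictive priors in clinical trials with historical control information. *Biometrics* 70.
- Shepp, L. A. (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.* 38.
- Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* 26.
- *Where curvature matters in adaptive estimation of nested expectations.* arXiv:2612.50848.
- Wolfowitz, J. (1950). Minimax estimates of the mean of a normal distribution with known variance. *Ann. Math. Statist.* 21.

## A. Proofs of the Theorems

### A.1 Notations and Auxiliary Lemmas

We use the following notation.

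- $G(\theta)=\theta^2-r(\theta)=\mathbb E_\theta[2\theta D-D^2]$ is the gain over pooling. A procedure is $\delta$-oracle exactly when $G(\theta)\ge\theta^2\lambda^*(\theta)-\delta$ for all $\theta$.
- $\pi(\theta)=\{G(\theta)+G(-\theta)\}/(2\theta^2)$. A $\delta$-oracle procedure has $r(0)\le\delta$ and $\pi(\theta)\ge\lambda^*(\theta)-\delta/\theta^2$.
- $\bar{\mathbb P}_\theta=(\mathbb P_\theta+\mathbb P_{-\theta})/2$, with expectation $\bar{\mathbb E}_\theta$.
- $\Lambda_t^\pm=\exp(\pm\theta S_t-\theta^2t/2)$ are the likelihood ratios with respect to $\mathbb P_0$.
- $t_\theta=\sup\{t\le t_1:\theta^2t\le2A\ell(t)\}$ for $|\theta|\le1$.

Limits are taken as $\delta\to0$ with $\eta$ fixed, after which we let $\eta\to0$. Constants $c,C>0$ and the symbols $o(\cdot)$, $O(\cdot)$ may depend on $\eta$ but not on $\theta$. The symbol $O(\eta)$ hides an absolute constant. For small $\delta$, we have $\eta L/2\le\ell(t)\le AL$ on $[t_0,t_1]$.

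Whenever (2) holds, splitting according to whether $\rho\theta^2>\sqrt L$ gives
$$G(\theta)\ge(1-o(1))\,\theta^2\mathbb P_\theta(\mathcal C)-\eta^{-1}\mathbb E_\theta[\rho^{-1};\mathcal C,\ \rho\theta^2\le\sqrt L].\tag{3}$$

In the first two lemmas, the procedure has finite risk, $r(0)\le\delta$, and $\theta>0$.

**Lemma 1.** For every event $F$ determined at time $N$,
$$\pi(\theta)\le\bar{\mathbb P}_\theta(F^c)+\theta^{-1}\big\{\delta\,\mathbb E_0[(\Lambda_N^+-\Lambda_N^-)^2;F]\big\}^{1/2}.$$

**Lemma 2.** If $k=\bar{\mathbb E}_\theta N<\infty$ and $h>0$, then
$$\bar{\mathbb P}_\theta\big(N>2(1-\eta)h/\theta^2\big)\ge\pi(\theta)-2\sqrt{e^h\delta k}-C\theta^2k/h^3.$$

**Lemma 3.** Let $f\ge0$ be even, continuous, nondecreasing on $[0,\infty)$, and of at most exponential growth. For every bounded stopping time $N$,
$$\mathbb E_0\int_0^Nf(Z_t)\,dt\le c_f\,\mathbb E_0N,\qquad c_f=\frac1{\phi(1)}\int_1^\infty f(z)(z^2-1)\phi(z)\,dz.$$

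**Lemma 4.** For $q\in\mathbb R$ and $t\ge t_0$, let
$$\mathcal E_t^q=\{U\le A(Q_{t_0}-q),\ \ Q_s>q\text{ for all }s\in[t_0,t]\}.$$

(i) $\mathbb P_\theta(\mathcal E_t^q\mid X_s,\ s\ge t)\le A(Q_t-q)_+$.

(ii) If $m=\theta^2-q>0$ and $q+1/t_0\le1/2$, then
$$\mathbb P_\theta(\mathcal E_t^q)\ge Am\Big\{1-\frac{4A^2}{27}\Big(m^2+\frac{12}{t_0}\Big)e^{6/t_0}\Big\}.$$

**Lemma 5.** Run steps 1 and 2 of Definition 2 on a right-continuous process $\hat X$ in place of $X$, where
$$\mathbb P_\theta\Big(\sup_{t_0\le t\le t_1}|\hat X_t-X_t|>\delta^{3/4}(1+|\theta|)\Big)\le\frac{\delta^2}{1+\theta^2}.\tag{4}$$
For $\delta\le\delta_0(\eta)$, the right side of (2) is at most $\lambda^*(\theta)+\delta$. Moreover, $\mathbb E_\theta\rho\le\{\Psi(a)+O(\eta)\}L$, where $a\in[0,\infty]$ is defined by $\min(\theta^2,1)=\delta^a$.

We record one consequence of Lemma 2. Let $\theta^2=e^{-y}$ with $\eta L\le y\le(\frac12-\eta)L$, and take $h(y)=(1-\eta)L-2y\ge\eta L$. Suppose the procedure is $\delta$-oracle and $\bar{\mathbb E}_\theta N\le L^2$. The terms $\delta/\theta^2$, $2\sqrt{e^h\delta k}$ and $C\theta^2k/h^3$ are then at most $\theta^2\delta^{2\eta}$, $2\theta^2\delta^{\eta/2}L$ and $C\theta^2/L$. Hence, uniformly in $y$,
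$$\bar{\mathbb P}_\theta\big(N>2(1-\eta)h(y)e^y\big)\ge(1-o(1))e^{-y}.\tag{5}$$

### A.2 Proof of Theorem 1

**Sample-split weights.** By (1), $r(\theta)-\lambda^*=(1+\theta^2)\mathbb E_\theta(\hat\lambda-\lambda^*)^2$. The function
$$(1+\theta^2)\lambda^{*\prime}(\theta)^2=\frac{4\theta^2}{(1+\theta^2)^3}$$
has maximum $16/27$, attained at $\theta^2=1/2$.

For the upper bound, take $N=K$ and $\hat\lambda=\lambda^*(X_K)$. We have
$$(1+\theta^2)\{\lambda^*(x)-\lambda^*(\theta)\}^2=(x-\theta)^2\,\frac{(x+\theta)^2}{(1+x^2)^2(1+\theta^2)}.$$
The last fraction is Lipschitz in $x$, uniformly in $\theta$. Hence $r-\lambda^*\le16/(27K)+O(K^{-3/2})$.

For the lower bound we use the van Trees argument (Gill & Levit, 1995). Consider a procedure of cost $K$. Draw $\theta$ from a smooth density $p$ with finite Fisher information $I(p)$, supported near $2^{-1/2}$. Put $V=(p'/p)(\theta)+W_N$.

Wald's identities give $\mathbb EV^2\le I(p)+K$. Integration by parts in $\theta$ against $p(\theta)\Lambda_N^+$ gives $\mathbb E[(\hat\lambda-\lambda^*)V]=\mathbb E\lambda^{*\prime}$. By Cauchy–Schwarz,
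$$\delta\ge\min_{\operatorname{supp}p}(1+\theta^2)\cdot\frac{(\mathbb E\lambda^{*\prime})^2}{I(p)+K}.$$
Let $\delta\to0$ and then shrink the support of $p$.

**Fixed size: lower bound.** Let $x_0$ maximize $x^3/\sinh x$. Suppose $N=K=c\delta^{-1/3}$ suffices along a sequence $\delta\to0$; a smaller sample can be padded to this size. We have $\mathbb E_0(\Lambda_K^+-\Lambda_K^-)^2=4\sinh(K\theta^2)$. Lemma 1, with $F$ the whole space and $\theta^2=x_0/K$, gives
$$(1-o(1))\,\theta^3\le2\sqrt{\delta\sinh x_0}.$$
Squaring gives $c^3\ge\kappa$.

**Fixed size: upper bound.** Put $u_0=\sqrt{x_0}$ and
$$g(z)=\frac{Au_0^3e^{-x_0/2}}{2\sinh x_0}\sinh(u_0z),\qquad d(z)=\operatorname{sign}(z)\min\{|z|,|g(z)|/K\}.$$
We show that $D=d(Z_K)/\sqrt K$ is $(A^2\kappa K^{-3})$-oracle for large $K$. By symmetry, take $u=\theta\sqrt K\ge0$, and let $Z\sim N(u,1)$. Then
$$2u\,\mathbb Eg(Z)=Au\,u_0^3\,\frac{\sinh(u_0u)}{\sinh x_0}.$$
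This is at least $Au^4$ by the choice of $x_0$, and it is also at least a constant times $u^2$. It is therefore at least $u^4+cu^2$. At $u=0$, we have $\mathbb Eg(Z)^2=A^2\kappa$.

For $u^2\le K/5$, it suffices to prove
$$KG(\theta)=\mathbb E[2u\,d(Z)-d(Z)^2]\ge u^4/K-A^2\kappa/K^2.\tag{6}$$

*Case $u\le C_0$, for any fixed $C_0$.* For $z\ge0$ we have $0\le\phi(z-u)-\phi(z+u)\le2uze^{C_0z}\phi(z)$, and $Kd(z)\uparrow g(z)$. Dominated convergence gives $2u\,\mathbb E[g(Z)-Kd(Z)]=o(1)u^2$. Also,
$$\mathbb Ed(Z)^2\le K^{-2}\,\mathbb Eg(Z)^2=K^{-2}\{A^2\kappa+O(u^2)\}.$$
The term $cu^2/K$ absorbs both errors, which proves (6).

*Case $C_0<u\le\sqrt{K/5}$.* The function $d$ is odd and increasing, and $\log d$ is Lipschitz on $[1,\infty)$ uniformly in $K$. Hence $|d(z)|\le d(u)e^{C|z-u|}$. The integrand $d(z)\{2u-d(z)\}$ is

- nonnegative on $[0,2u]$;
- at least $u\,d(u)/2$ on $[u,3u/2]$;
- at least $-4|z-u|\,d(u)e^{C|z-u|}$ when $|z-u|>u$.

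For $C_0$ large, its expectation is therefore at least
$$u\,d(u)/5=\min\{u^2,\ u\,g(u)/K\}/5\ge u^4/K.$$

*Case $u^2>K/5$.* Since $\sup_z|d(z)-z|=O(\log K)$, we have $r(\theta)=O(K^{-1}\log^2K)\le1/6\le\lambda^*(\theta)$.

**Randomized size: lower bound.** We may assume $\mathbb EN\le L^2$. The law of $N$ does not depend on $\theta$, so (5) bounds a single tail function. Substituting $t=2(1-\eta)h(y)e^y$ in $\mathbb EN=\int\mathbb P(N>t)\,dt$ gives
$$\mathbb EN\ge(1-o(1))\int_{\eta L}^{(1/2-\eta)L}2(1-\eta)\{h(y)-2\}\,dy=\{\tfrac12-O(\eta)\}L^2.$$

**Randomized size: upper bound.** Draw $\rho\in[t_0,t_1]$ with
$$\mathbb P(\rho\ge t)=\min\{1,\ 2A^2\ell(t)/t\},\qquad t_0\le t\le t_1.$$
Take $N=A\rho$, let $\mathcal C=\{Z_\rho^2\ge2\ell(\rho)\}$, and define $D$ as in step 3 of Definition 2. Then (2) holds, and integrating the tail gives $\mathbb EN\le\{\frac12+O(\eta)\}L^2$.

When $\rho\theta^2\le\sqrt L$, the conditional probability of $\mathcal C$ is at most $e^{-\ell(\rho)+o(L)}=\rho^2\delta^{A-o(1)}$. The last term of (3) is thus at most $\delta^{A-o(1)}\mathbb E\rho=o(\delta)$. There are three cases.

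- If $\theta^2<\sqrt\delta/2$, then $G(\theta)\ge-o(\delta)\ge\theta^4-\delta$.
- If $\sqrt\delta/2\le\theta^2\le1$, then $t_\theta<t_1$ and $\mathbb P(\rho\ge t_\theta)=\min(1,A\theta^2)\ge A\lambda^*$. On that event $\theta^2\rho\ge2A\ell(\rho)$, so $\mathcal C$ has conditional probability $1-o(1)$. Now (3) gives $G(\theta)\ge\theta^2\lambda^*-\delta$.
- If $|\theta|>1$, note that $2\ell(\rho)/\rho\le A^{-2}$ almost surely. Pooling then requires $|X_\rho-\theta|\ge(1-1/A)|\theta|$. Chebyshev's inequality and (2) give $r(\theta)=O(1/t_0)\le\lambda^*$.

**Adaptive stopping.** For the lower bound we may assume that the cost is at most $L^2$. Taking $y=\eta L$ in (5) gives $\bar{\mathbb E}_\theta N\ge\{2-O(\eta)\}L$. The upper bound is Lemma 5 with $\hat X=X$, since $N\le A\rho$ and $\Psi\le2$. ∎

### A.3 Proof of Theorem 2

The upper bound follows from Lemma 5. For the lower bound, write $\theta_a=\delta^{a/2}$ and $a'=\min(a,\frac12)$, and take $\eta$ small relative to $a'$. We may assume $\bar{\mathbb E}_{\theta_a}N\le3L$.

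Put $t_*=\delta^{-(a'-\eta)}$. Since $\bar{\mathbb P}_{\theta_a}(N>t)\ge e^{-\theta_a^2t/2}\,\mathbb P_0(N>t)$ and $\theta_a^2t_*\to0$,
$$k_0:=\mathbb E_0(N\wedge t_*)\le(1+o(1))\,\bar{\mathbb E}_{\theta_a}(N\wedge t_*)\le4L.\tag{7}$$

Fix $u>0$. For $t\in[\delta^{-\eta},t_*]$, take $\theta=u/\sqrt t$ and $F=\{N\le t\}$. Under $\mathbb P_0$, we have $d(\Lambda^+-\Lambda^-)=\theta(\Lambda^++\Lambda^-)\,dW$. Also $\Lambda_s^\pm\le e^{u|Z_s|}$ for $s\le t$. The Itô isometry and Lemma 3 give
$$\mathbb E_0[(\Lambda_N^+-\Lambda_N^-)^2;F]\le4\theta^2\,\mathbb E_0\int_0^{N\wedge t}e^{2u|Z_s|}\,ds\le C_u\theta^2L.$$
Because $\delta^{1/2-\eta}\le1/t\le\delta^\eta$, Lemma 1 yields, uniformly in $t$,
$$\bar{\mathbb P}_{u/\sqrt t}(N>t)\ge\lambda^*(\theta)-\delta/\theta^2-\sqrt{C_u\delta L}=(1-o(1))\,u^2/t.$$

The left side equals $\mathbb E_0[f(Z_t);N>t]$ with $f(z)=\cosh(uz)e^{-u^2/2}$. For this $f$,
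$$c_f=\frac1{2\phi(1)}\int(z^2-1)_+\,\phi(z-u)\,dz\le\frac{u^2+1}{2\phi(1)}.$$
Integrate over $t$ and apply Lemma 3 to $N\wedge t_*$:
$$(1-o(1))\,u^2(a'-2\eta)L\le\frac{u^2+1}{2\phi(1)}\,k_0.$$
As $u$ is arbitrary, (7) gives
$$\bar{\mathbb E}_{\theta_a}(N\wedge t_*)\ge\{2\phi(1)a'-O(\eta)\}L.$$
This is the claim when $a\ge\frac12$.

When $a<\frac12$, take also $\eta<\frac12-a$. Then (5) with $y=aL$ gives
$$\bar{\mathbb E}_{\theta_a}(N-t_*)_+\ge\{2(1-2a)-O(\eta)\}L.$$
Adding the last two displays completes the proof. ∎

### A.4 Proof of Theorem 3

**Lower bounds.** Suppose $\mathcal R\le2\alpha(1-\eta)^2L$ along a sequence, for a fixed $\alpha>0$. Then $r(0)=O(L\delta)$ and $\sup_\theta r(\theta)\le\mathcal R(1+\delta)$.

Fix $t>0$. Apply Lemma 2 with $O(L\delta)$ in place of $\delta$, with $h=(1-\eta)L$, and with $\theta^2=2(1-\eta)^2L/t$. This gives
$$\bar{\mathbb P}_\theta(N>t)\ge1-\alpha t-o(1).$$

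- For fixed size, $t=1$ gives $\alpha\ge1$.
- For randomized size, integration over $t$ and Fatou's lemma give $1\ge1/(2\alpha)$.
- For adaptive stopping, $t=1/(2\alpha)$ and Markov's inequality give $1\ge1/(4\alpha)$.

**Upper bounds.** Choose a duration $\rho\in[\eta,5]$, observe fresh data for that duration, and set $D=X_\rho\mathbb 1\{Z_\rho^2\ge2AL\}$.

The event $D\ne0$ contributes at most $1/\eta$ to $r(\theta)$. When $|\theta|\le1$ it contributes at most $\delta^{A-o(1)}$, so the ratio is bounded on that range. Put $T(\theta)=2A^2L/\theta^2$. Given $\rho\ge T(\theta)$, the event $D=0$ has probability at most $e^{-c\theta^2}$. Hence
$$\mathcal R\le\sup_{|\theta|>1}\theta^2\,\mathbb P_\theta\{\rho<T(\theta)\}+O(1).$$
Taking $\rho=1$ bounds the supremum by $2A^2L$. Taking $\rho$ uniform on $[\eta,2-\eta]$ bounds it by $A^2L/(1-\eta)$.

For adaptive stopping, first obtain an estimate $\hat\theta$ from a pilot of length $\eta$, and put $\hat T=\min\{4,AT(\hat\theta)\}$. Take $\rho=\eta+\hat T$ with probability $1-\hat T/4$, and $\rho=\eta$ otherwise. Since $\hat T(1-\hat T/4)\le1$, the cost is at most $1+2\eta$.

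Outside an event of probability at most $2e^{-c\theta^2}$, we have $T(\theta)\le AT(\hat\theta)\le A^2T(\theta)$. The conditional probability that $\rho<T(\theta)$ is then at most $A^2T(\theta)/4$. Thus $\mathcal R\le A^4L/2+O(1)$.

Finally, Brownian scaling turns a procedure with cost $K\ge1$ and risk $r(\theta)$ into one with cost $1$ and risk $Kr(\theta/\sqrt K)$. This multiplies $\mathcal R$ by at most $K$, and here $K\le1+2\eta$. ∎

### A.5 Proof of Theorem 4

We use the following result of Sakhanenko (1985). For $p>2$, independent centered variables $Y_1,\dots,Y_M$ can be coupled with independent centered normal variables $Y_i'$ of the same variances so that
$$\mathbb E\max_{k\le M}\Big|\sum_{i\le k}(Y_i-Y_i')\Big|^p\le C_p\sum_{i\le M}\mathbb E|Y_i|^p.$$
Apply it to $Y_i=(\xi_i-b)/\sigma$ with $M=n^2\ge nt_1$ and $p=96$. Let $W$ be a Brownian motion with $W_{k/n}=n^{-1/2}\sum_{i\le k}Y_i'$.

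By Markov's inequality, Gaussian tail bounds and Hoeffding's inequality, the following all hold outside an event of probability $O(n^{-4})$:

- the two partial sums differ by at most $n^{1/16}$;
- $W$ oscillates by at most $n^{-7/16}$ on each interval $[k/n,(k+1)/n]$ with $k<M$;
- $\sup_{t\ge1}|X_t-\theta|\le\log n$;
- $|\sigma/\hat\sigma-1|\le n^{-7/16}$.

These imply $|\hat X_t-X_t|\le C_\Gamma n^{-7/16}(\log n+|\theta|)$ on $[t_0,t_1]$. Since $\delta^{3/4}=n^{-3/8}$ and $\theta^2\le\Gamma^3n$, condition (4) holds for large $n$. Lemma 5 then gives
$$\mathbb E(\tilde b-b)^2\le\sigma_b^2\{\lambda^*(\theta)+n^{-1/2}\},\qquad \sigma_b^2=\sigma^2/n.$$
It also gives the stated sample sizes, because $L=\frac12\log n$ and at most $3n+An\rho+1$ units are used.

The main sample, $\hat\beta$ and $\tilde b$ are independent. Therefore
$$\mathrm{MSE}(\hat\tau)=v+\sigma_b^2\,\mathbb E(\hat\beta-\beta)^2+\mathbb E\hat\beta^2\cdot\mathbb E(\tilde b-b)^2.$$
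Boundedness and truncation give $\mathbb E(\hat\beta-\beta)^2=O(1/n)$, and so $\mathbb E\hat\beta^2=\beta^2+O(n^{-1/2})$. The right side is thus at most $v+\gamma^2\lambda^*(\theta)+C_\Gamma n^{-3/2}$. Identity (1), which uses only second moments, completes the proof. ∎

## B. Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Pointwise, $\pm2\theta D-D^2\le\theta^2\mathbb 1_{F^c}\pm2\theta D\mathbb 1_F$. Taking expectations under $\mathbb P_{\pm\theta}$ and averaging gives
$$\theta^2\pi(\theta)\le\theta^2\bar{\mathbb P}_\theta(F^c)+\theta\,\mathbb E_0[D(\Lambda_N^+-\Lambda_N^-);F].$$
Apply Cauchy–Schwarz and $\mathbb E_0D^2\le\delta$. ∎

**Proof of Lemma 2.** Take $F=\{\max(\Lambda_N^+,\Lambda_N^-)\le e^h\}$. For $x,y>0$, we have $(x-y)^2\le\max(x,y)(x-y)\log(x/y)$. With Wald's identity, this gives
$$\mathbb E_0[(\Lambda_N^+-\Lambda_N^-)^2;F]\le2\theta e^h(\mathbb E_\theta S_N-\mathbb E_{-\theta}S_N)=4e^h\theta^2k.$$
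By Lemma 1, $\bar{\mathbb P}_\theta(F^c)\ge\pi(\theta)-2\sqrt{e^h\delta k}$.

Let $t=2(1-\eta)h/\theta^2$. Under either sign of the drift, $\log\max(\Lambda_N^+,\Lambda_N^-)\le\theta^2N/2+\theta|W_N|$. Hence $\theta|W_{N\wedge t}|>\eta h$ on $F^c\cap\{N\le t\}$. The Burkholder–Davis–Gundy inequality gives
$$\bar{\mathbb E}_\theta W_{N\wedge t}^4\le C\,\bar{\mathbb E}_\theta(N\wedge t)^2\le Ctk.$$
By Markov's inequality, $\bar{\mathbb P}_\theta(F^c,\ N\le t)\le C\theta^2k/h^3$. ∎

**Proof of Lemma 3.** Let $H(z)=z^2-1$. Since $\int_1^\infty H\phi=\phi(1)$, the constant $c_f$ is an average of $f$ over $[1,\infty)$. In particular $c_f\ge f(1)$. For $z\ge1$, put
$$J(z)=\int_1^z(c_f-f)H\phi=\int_z^\infty(f-c_f)H\phi.$$
Monotonicity of $f$ gives $J\ge0$. Define an even function $g\ge0$ by $g=0$ on $[-1,1]$ and
$$g(z)=2H(z)\int_1^z\frac{J}{H^2\phi},\qquad z>1.$$
Since $J(z)=O((z-1)^2)$ near $1$, the function $g$ is $C^1$. The second formula for $J$ shows that $g$ and $g'$ grow at most exponentially.

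Let $\mathcal Lg=\frac12g''-\frac z2g'+g$. Because $\mathcal LH=0$, for $z>1$ we have
$$\mathcal Lg=\frac{\{H^2\phi\,(g/H)'\}'}{2H\phi}=c_f-f.$$
On $(-1,1)$ we have $\mathcal Lg=0\le c_f-f$. Also $g''$ is locally bounded and continuous away from $\pm1$, so Itô's formula applies:
$$d\{t\,g(Z_t)\}=\mathcal Lg(Z_t)\,dt+\sqrt t\,g'(Z_t)\,dW_t.$$
Integrating from $s>0$ to $N\vee s$ and using $g\ge0$ gives
$$0\le s\,\mathbb E_0g(Z_1)+\mathbb E_0\int_s^{N\vee s}\{c_f-f(Z_t)\}\,dt.$$
Let $s\to0$. ∎

**Proof of Lemma 4.** By time inversion, $B_s=sW_{1/s}$ is a Brownian motion and $X_{1/s}=\theta+B_s$. Thus
$$M_s=Q_{1/s}-q=(\theta+B_s)^2-s-q$$
is a continuous martingale. Put $s_0=1/t_0$.

(i) If $M_{1/t}\le0$, the event cannot occur. Otherwise, let $\tilde M$ be $M$ started at time $1/t$ and absorbed at zero. Given the path, $\mathcal E_t^q$ has probability $\min(1,A\tilde M_{s_0})\le A\tilde M_{s_0}$. Optional stopping gives the claim.

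(ii) Now start $\tilde M$ at time $0$, so that $\mathbb E\tilde M_s=m$. Since $\min(1,x)\ge x-4x^3/27$ for $x\ge0$,
$$\mathbb P_\theta(\mathcal E_t^q)\ge\mathbb E\min(1,A\tilde M_{s_0})\ge Am-\tfrac4{27}A^3\,\mathbb E\tilde M_{s_0}^3.$$
For $s\le s_0$, Itô's formula and the inequality $2x^2\le x+x^3$ give
$$\frac d{ds}\mathbb E\tilde M_s^3=12\,\mathbb E[\tilde M_s(\tilde M_s+s+q)]\le6\,\mathbb E\tilde M_s^3+12m.$$
Gronwall's inequality yields $\mathbb E\tilde M_{s_0}^3\le(m^3+12ms_0)e^{6s_0}$. ∎

**Proof of Lemma 5.** Write $r(\theta)$ for the right side of (2), and $G(\theta)=\theta^2-r(\theta)$.

*Large shifts.* Let $|\theta|>1$. By Doob's inequality,
$$\mathbb P_\theta\Big(\sup_{t\ge t_0}|X_t-\theta|>\eta|\theta|/8\Big)\le\frac{64}{\eta^2\theta^2t_0}.$$
Outside this event and the one in (4), $|\hat X_t|\ge1-\eta/4$ throughout. For small $\delta$, the screening is then passed and the rule corrects. Hence $r(\theta)=O(1/t_0)\le\frac12\le\lambda^*(\theta)$.

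For $t\ge2A^3L$, continuing requires $|\hat X_t|<1/A$. This has probability at most $2e^{-ct}+\delta^2$. Thus $\mathbb E_\theta\rho\le2A^3L+O(1)$, which is the required bound since $\Psi(0)=2$.

*Reduction for small shifts.* From now on, let $|\theta|\le1$ and $\epsilon=\delta^{2/3}$, so that $\epsilon t_1\to0$. Combining (4) with a Gaussian tail bound for $\sup_{t\ge t_0}|X_t|>L$, there is an event $\Omega_0$ of probability at least $1-2\delta^2$ on which
$$|\hat X_t^2-X_t^2|\le\epsilon\quad\text{for all }t\in[t_0,t_1].$$
Its complement contributes $o(\delta)$ to the risk and $o(1)$ to $\mathbb E_\theta\rho$. On $\Omega_0$, the event that the rule passes the screening and $t\mapsto\hat X_t^2-1/t$ stays positive up to time $t$ contains $\mathcal E_t^{\epsilon}$ and is contained in $\mathcal E_t^{-\epsilon}$.

*Step 1: the probability of correcting.* On $\Omega_0\cap\mathcal E_{t_1}^\epsilon\cap\mathcal C^c$, we have $Q_{t_1}-\epsilon\le2\ell(t_1)/t_1$. By Lemma 4(i), this event has probability at most $2A\ell(t_1)/t_1=O(\sqrt\delta/L)$. Since $4A^2/27<1/4$, Lemma 4(ii) gives
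$$\mathbb P_\theta(\mathcal C)\ge A\theta^2\{1-\theta^4/4-o(1)\}-O(\sqrt\delta/L).\tag{8}$$
This bound is trivial when $\theta^2\le\epsilon$.

*Step 2: premature corrections.* Cover $[t_0,t_1]$ by $O(L^2)$ intervals $[t,t']$ with $t'\le t(1+1/L)$. Consider one with $t\theta^2\le\sqrt L$, and put $V=\sqrt t\,\sup_{s\ge t}|X_s|$. Time inversion gives
$$\mathbb P_\theta(V>L^{1/4}+x)\le2e^{-x^2/2}.$$
On $\Omega_0\cap\mathcal C\cap\{\rho\in[t,t']\}$, the event $\mathcal E_t^{-\epsilon}$ holds and $V^2\ge2\ell(t)-O(1)$. Also $Q_t+\epsilon\le V^2/t$, and $V$ is a function of $(X_s)_{s\ge t}$. By Lemma 4(i), this event has probability at most
$$\frac At\,\mathbb E_\theta\big[V^2;\ V^2\ge2\ell(t)-O(1)\big]\le t^{-1}e^{-\ell(t)+o(L)}=t\,\delta^{A-o(1)}.$$
Multiplying by $1/t$ and summing over the intervals shows that the last term of (3) is $o(\delta)$.

*Step 3: the risk.* Combine (3), (8) and Step 2. Using $1-\theta^4/4\ge1/(1+\theta^2)$ and $\theta^2\sqrt\delta\le\theta^4+\delta$, we obtain
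$$G(\theta)\ge(A-o(1))\,\theta^2\lambda^*(\theta)-o(\delta)\ge\theta^2\lambda^*(\theta)-\delta.$$

*Step 4: the sample size.* We have $\mathbb E_\theta Q_t=\theta^2$. The convolution of two symmetric unimodal functions is largest at zero, so
$$\mathbb E_\theta(Q_t)_-=t^{-1}\mathbb E_\theta(1-Z_t^2)_+\le t^{-1}\mathbb E_0(1-Z_t^2)_+=2\phi(1)/t.$$
By Lemma 4(i),
$$\mathbb P_\theta(\rho>t,\ \Omega_0)\le A\{\theta^2+2\phi(1)/t+\epsilon\}.$$

We use this bound for $t\le t_\theta$. For $t_\theta<t<t_1$, we have $\theta^2>2A\ell(t)/t\gg\epsilon$, so continuing on $\Omega_0$ forces $|X_t|\le(1-c)|\theta|$. Lemma 4(i) then bounds the probability by $2A\theta^2e^{-c^2\theta^2t/2}$, whose integral over $t$ is $O(1)$. Therefore
$$\mathbb E_\theta\rho\le A\{\theta^2t_\theta+2\phi(1)\log t_\theta\}+o(L)\le A\{2A\ell(t_\theta)+2\phi(1)\log t_\theta\}+o(L).$$
Finally, $\log t_\theta=\min(a,\frac12)L+O(\log L)$ uniformly in $a$. Substituting this gives $\mathbb E_\theta\rho\le\{\Psi(a)+O(\eta)\}L$. ∎
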